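# The price of feasible evaluations for convex minimax problems with many inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex minimax problems with $m$ objective functions and $m'$ inequality constraints are studied under the requirement that no function is ever evaluated at an infeasible point. The subgradients are $\nu$-Hölder, $0\le\nu\le1$, a Slater point and the problem constants are known, and the cost is the number of first-order evaluations of single functions. We determine the dimension-free randomized complexity up to a subpolynomial factor, both with and without the requirement. The two bounds differ by one additive term. For instance, let the gradients be $L$-Lipschitz with $L\ge1$, in units where the distance bound, the initial gap bound and the Slater margin equal one. Then, with $M=m+m'$, the complexity for small $\varepsilon$ is

$$M(L/\varepsilon)^{1/3}+(ML/\varepsilon)^{1/2}+m'L^{1/2}\varepsilon^{-1/6},$$

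and the last term is the price of feasibility. The upper bound comes from a nested accelerated method that makes its long moves deep inside the feasible set. The lower bound applies, in high dimension, to all randomized methods with bounded evaluation points, even if they may violate a constraint with probability $1/3$.

*MSC:* 90C25; 90C47; 90C60

*Keywords:* Inequality constraints; Minimax problems; Feasible methods; Constraint sampling; Evaluation complexity; Lower bounds

## 1. Introduction

We consider the problem

$$\text{(P)}\qquad \min_{x\in\mathbb R^n}\ F(x)=\max_{i\in I}f_i(x)\qquad\text{s.t.}\quad g_j(x)\le0,\quad j\in J,$$

where $I=\{1,\dots,m\}$, $J=\{1,\dots,m'\}$ and $m,m'\ge1$. Its feasible set is denoted by $X$, and $M=m+m'$.

The SQP algorithm of Jian, Quan and Zhang [8] pursues two aims. It keeps the iterates feasible, as many design problems demand, and it saves work by linearizing only some of the functions. These aims can conflict. The line search of [8] discovers infeasibility by testing the constraints at trial points. If even trial points must be feasible, a method has to know beforehand that they satisfy the constraints it has not examined. How much can it then still save?

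For convex problems, both aims have been studied separately. Accelerated methods need $O(\varepsilon^{-1/2})$ evaluations of every smooth function, for minimax problems [12, Section 2.3] and for constrained problems [18]. Carmon, Jambulapati, Jin and Sidford [5] showed that sampling reduces the cost of unconstrained minimax problems. They proved lower bounds of order $m\varepsilon^{-2/3}+\varepsilon^{-2}$ for Lipschitz functions and, for a sufficiently large Lipschitz constant, $m\varepsilon^{-1/3}+(m/\varepsilon)^{1/2}$ for smooth functions. The first bound is attained up to logarithms in [1]. For smooth Lipschitz functions, [6] obtains $\tilde O(m\varepsilon^{-1/3}+\varepsilon^{-2})$. None of these methods confines its evaluations to an unknown feasible set.

Methods that do stay feasible include moving balls [2], safe barrier methods [14], safe sequential QCQP with active sets [16], and the safe primal-dual method of [15] for one constraint. These works leave open what feasibility costs when the constraints can be evaluated one at a time.

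In this paper we answer that question for convex problems. An *evaluation* returns the value and a subgradient of one function at one point. Let $L$ be the $\nu$-Hölder constant of the subgradients and $R$ a distance bound. Let $\Delta$ be both an upper bound on the initial gap and a lower bound on the Slater margin; see H1–H3 below. Put

$$K=\frac{LR^{1+\nu}}{\varepsilon},\qquad \eta=\frac{\varepsilon}{\Delta},$$

$$U=MK^{\frac{2}{3+3\nu}}+M^{\frac{2\nu}{1+3\nu}}K^{\frac{2}{1+3\nu}},\qquad V=m'\eta^{1/3}K^{\frac1{1+\nu}}. \tag{1.1}$$

Theorem 4.3 shows that, up to a factor $(\ln MK)^{O(\ln\ln K)}$, the dimension-free complexity is $U$ for unrestricted methods and $U+V$ for methods that evaluate only in $X$.

The term $V$ has a geometric meaning. A method can be forced to explore $\eta^{-2/3}$ unknown directions in succession, each over a distance $\eta R$ close to the boundary. There it can advance only about $RK^{-1/(1+\nu)}$ before it must check most of the constraints again. Matching this bound requires a method whose moves are mostly much shorter than those of the usual accelerated schemes. We nest $O(\ln\ln K)$ accelerated schemes, and let each retreat towards the Slater point before it makes a long move.

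Several ingredients are borrowed. Acceleration by small balls comes from [4] and was simplified in [3]. Its combination with exponential smoothing and linearization comes from [5,6]. Our passes resemble accelerated level methods [9], and the sampled update of affine minorants is a weighted form of the updates in [10,13]. The lower bounds use chains, local smoothing and random rotations [5,7,11,17]. The main new elements are the nesting with varying depth and the hidden walls in the proof of Theorem 4.1.

Section 2 states the hypotheses and the algorithm. Section 3 proves feasibility and the upper bound. Section 4 gives the lower bounds, and Section 5 contains some final remarks.

## 2. Algorithm

The norm is Euclidean and $B(y,r)$ is a closed ball. The following hypotheses hold throughout.

**H1.** Each function $\phi$ among the $f_i,g_j$ is convex on $\mathbb R^n$. The subgradients $\phi'(x)$ returned by evaluations satisfy $\|\phi'(x)-\phi'(y)\|\le L\|x-y\|^\nu$ for $x\ne y$, where $\nu\in[0,1]$.

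**H2.** A point $x^0$ and numbers $R,\Delta>0$ are given with $g_j(x^0)\le-\Delta$ for $j\in J$ and $F(x^0)-F^*\le\Delta$, where
$$F^*=\min\{F(x):x\in X\cap B(x^0,R)\}.$$

**H3.** $LR^{1+\nu}\ge\Delta$ and $0<\varepsilon\le\eta_0\Delta$, where $\eta_0$ is a sufficiently small absolute constant.

An *$\varepsilon$-solution* is a point $x\in X$ with $F(x)\le F^*+\varepsilon$. The constants in H1–H3 are known to the method. Computations with data already obtained are not counted.

**Remark 2.1.** If (P) has a solution in $B(x^0,R)$, then $F^*$ is its optimal value. Any Slater margin can be made equal to $\Delta$ by rescaling the constraints; $L$ then refers to the rescaled functions.

By translation and scaling we assume $x^0=0$ and $R=\Delta=1$. Thus $L\ge1$, $\eta=\varepsilon$ and $K=L/\varepsilon$. Put
$$q=\frac1{1+\nu}\in[\tfrac12,1],\qquad \rho=K^{-q}.$$
Convexity and H1 give
$$0\le\phi(y)-\phi(x)-\langle\phi'(x),y-x\rangle\le L\|y-x\|^{1+\nu}. \tag{2.1}$$

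The algorithm uses the parameters
$$\tau_*=\frac\varepsilon4,\quad d=1+\Big\lceil\log_{3/2}\ln\frac1{\tau_*}\Big\rceil,\quad \beta=\frac1{8d},\quad \mu=\frac{\tau_*}{12\ln M},\quad \delta_0=\beta\tau_*,$$
$$r_*=\min\Big\{\Big(\frac\mu L\Big)^q,\ \Big(\frac{\delta_0M^{(1+\nu)/2}}{32L}\Big)^{\frac3{1+3\nu}}\Big\},\qquad \bar r=\max\{\tau_*,r_*\}.$$
Note that $\mu,\delta_0\le\tau_*/8$ and $\bar r\le1$. The radii are
$$r_k=64^{-k}\,\bar r^{\,1-(2/3)^k}\quad(0\le k<d),\qquad r_d=64^{-d}r_*.$$
In particular $r_0=1$. Finally, let
$$\theta_k=(r_{k+1}/r_k)^{2/3},\qquad \delta_{k+1}=\theta_k\delta_k/2,\qquad H=\ln\frac8{r_d\delta_d},$$
$$\tau_0=1,\qquad\tau_k=r_k/4\quad(0<k<d),\qquad\tau_d=0,\qquad W=4\cdot64^d\,\bar r^{1/3}\tau_*^{-q}.$$

**Lemma 2.1.** *For $0\le k<d$:*

(i) $r_{k+1}\le r_k/64$, $\ \theta_k\le1/16$, *and* $r_{k+1}/\theta_k=\theta_k^{1/2}r_k\le r_k/4$;

(ii) $r_k^{1/3}\le W\max\{\tau_*,\tau_{k+1}\}^q$;

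(iii) $L(2r_d)^{1+\nu}\le\mu$ *and* $32L(r_d/\sqrt M)^{1+\nu}\le\delta_d$.

**Proof.** Part (i) follows from $r_*\le\bar r\le1$.

For (ii), write $\lambda=(2/3)^k$. If $k\le d-2$, then
$$r_k^{1/3}\tau_{k+1}^{-q}\le4\cdot64^d\,\bar r^{\,1/3-q+\lambda(2q-1)/3}\le W,$$
because $q\ge1/2$ and $\tau_*\le\bar r\le1$. If $k=d-1$, then $\lambda\ln(1/\tau_*)\le1$. Hence $r_k\le3\bar r$, and (ii) holds again.

Part (iii) follows from the definition of $r_*$, the identity $\delta_d=2^{-d}r_d^{2/3}\delta_0$, and $64^{-d(1+3\nu)/3}\le2^{-d}$. □

Fix a trial value $t\ge F(0)-1$. For a *depth* $\tau\in[\tau_*,1]$, define
$$c_i(u,\tau)=f_i(u)-t-\tau\quad(i\in I),\qquad c_{m+j}(u,\tau)=g_j(u)+\tau\quad(j\in J),$$
$$h(w)=\mu\ln\Big(\frac1M\sum_{i=1}^M\exp(w_i/\mu)\Big),\qquad \Gamma_\tau(u)=h(c(u,\tau)).$$
For $\tau<\sigma\le1$ put $\gamma(\tau,\sigma)=(1-\sigma)/(1-\tau)$, and put $\gamma(\tau,\tau)=1$.

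**Lemma 2.2.** *Let $\tau_*\le\tau\le\sigma\le1$ and $\gamma=\gamma(\tau,\sigma)$. Then $\Gamma_\tau$ is convex, and for all $u$:*

(i) $g_j(u)\le\Gamma_\tau(u)-3\tau/4$ *for $j\in J$, and* $F(u)\le t+\Gamma_\tau(u)+5\tau/4$;

(ii) $\Gamma_\tau(u)\le\Gamma_\sigma(u)+\sigma-\tau$;

(iii) $\Gamma_\sigma(\gamma u)\le\gamma\,\Gamma_\tau(u)$ *and* $0\le1-\gamma\le\sigma$.

**Proof.** The function $h$ is convex and nondecreasing in each argument. It is 1-Lipschitz in the maximum norm, and
$$\max_iw_i-\tau_*/12\le h(w)\le\max_iw_i.$$
This gives (i) and (ii). It also shows that $\Gamma$ is jointly convex in $(u,\tau)$ and, by H2, that $\Gamma_1(0)\le0$. Since $(\gamma u,\sigma)=\gamma(u,\tau)+(1-\gamma)(0,1)$, part (iii) follows. □

A unit vector $e$, called a *normal*, is said to *cut off* $B(y,r)$ from a set $Z$ if
$$\langle e,u-y\rangle\le-r\qquad\text{for all }u\in Z.$$
If $Z$ is closed and convex and $\operatorname{dist}(y,Z)\ge r$, such a normal is obtained by projecting $y$ onto $Z$. If $Z$ is empty, any unit vector will do.

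We now define procedures $S_k(\tau,b,x,y)$, $0\le k\le d$. Here $b$ is a target value, $y$ is a centre that may be infeasible, and $x$ is a feasible starting point. The answer of $S_k$ is called *correct* if it is one of the following:

- a point $\tilde x$ with $\Gamma_\tau(\tilde x)\le b+\delta_k$ and $\|\tilde x-y\|\le4r_k$;
- a normal that cuts off $B(y,r_k)$ from $\{\Gamma_\tau\le b\}$.

**Procedure $S_k(\tau,b,x,y)$, $k<d$.** Write $\theta=\theta_k$.

*Step 0 (Retreat).* Set $\sigma:=\max\{\tau,\tau_k\}$ and $x:=\gamma(\tau,\sigma)x$.

*Step 1 (Start a pass).* Set $v:=2\beta(k+1)\sigma$, $z:=y$ and $P:=\mathbb R^n$.

*Step 2 (Subcall).* Set $b':=(1-\theta)v+\theta b$ and $y':=(1-\theta)x+\theta z$. Call $S_{k+1}(\sigma,b',x,y')$. Go to Step 3 if it returns a normal $e$, and to Step 4 if it returns a point $\tilde x$.

*Step 3 (Cut).* Set $P:=P\cap\{u:\langle e,u-z\rangle\le-r_{k+1}/\theta\}$. If $\operatorname{dist}(y,P)\ge2r_k$, return a normal that cuts off $B(y,2r_k)$ from $P$. Otherwise let $z$ be the projection of $y$ onto $P$ and go to Step 2.

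*Step 4 (Move).* Set $x:=\tilde x$ and $v:=b'+\delta_{k+1}$. If this pass has made fewer than $\lceil H/\theta\rceil$ moves, go to Step 2.

*Step 5 (Reduce the depth).* If $\sigma=\tau$, return $x$. Otherwise set $\sigma:=\max\{\tau,\sigma/(1+\beta)\}$ and go to Step 1.

Only the innermost procedure evaluates functions.

**Procedure $S_d(\tau,b,x,y)$.** Write $r=r_d$, $\delta=\delta_d$, $B=B(y,r)$ and $c_i=c_i(\cdot,\tau)$.

*Step 1 (Walk).* Set $\bar l:=1+\lfloor2\|x-y\|(2L/\tau)^q\rfloor$ and $\bar x^0:=x$. For $l=1,\dots,\bar l$, evaluate all constraints at $\bar x^{l-1}$ and form
$$Q_l=\{u:\ g_j(\bar x^{l-1})+\langle g_j'(\bar x^{l-1}),u-\bar x^{l-1}\rangle\le-\tau/2,\ j\in J\}.$$
If $Q_l\cap B=\emptyset$, return a normal that cuts off $B$ from $Q_l$. Otherwise choose $u^l\in Q_l\cap B$ and set $\bar x^l:=x+(l/\bar l)(u^l-x)$.

*Step 2 (Linearize).* Evaluate all functions at $\bar x^{\bar l}\in B$. Let $a_i$ be the linearization of $c_i$ there, and $a=(a_1,\dots,a_M)$.

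*Step 3 (Subproblem).* Let $\xi$ minimize
$$\Phi(u)=h(a(u))+\frac{\delta}{2r^2}\|u-y\|^2$$
over $B$. If $\Phi(\xi)>b+\delta/2$, return a normal that cuts off $B$ from $\{u:h(a(u))\le b\}$.

*Step 4 (Occasional test).* With probability $1/M$, evaluate all functions at $\xi$ and return $\xi$ if $\Gamma_\tau(\xi)\le b+\delta$.

*Step 5 (Sample).* Let $p=\nabla h(a(\xi))$, a probability vector. Draw $i$ with probability $(1+Mp_i)/(2M)$ and evaluate $c_i$ at $\xi$. If $c_i(\xi)-a_i(\xi)>\delta/8$, set
$$a_i:=(1-\omega_i)a_i+\omega_i\big(c_i(\xi)+\langle c_i'(\xi),\cdot-\xi\rangle\big),\qquad\omega_i=\frac1{1+Mp_i}.$$
Go to Step 3.

**Algorithm A.**

*Step 0.* Set $\hat x:=0$, $t_-:=F(0)-1$ and $t_+:=F(0)$.

*Step 1.* If $t_+-t_-\le\varepsilon/2$, output $\hat x$ and stop.

*Step 2.* Set $t:=(t_-+t_+)/2$ and call $S_0(\tau_*,0,0,0)$. If it returns a normal, set $t_-:=t$. If it returns a point, let $\hat x$ be that point and set $t_+:=t$. Go to Step 1.

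## 3. Feasibility and complexity analysis

The call $S_0(\tau_*,0,0,0)$ is called *admissible*. For $k\ge1$, a call $S_k(\tau,b,x,y)$ is admissible if $\tau\in[\tau_*,1]$ and

$$0\le b\le2\beta k\tau,\qquad\Gamma_\tau(x)\le2\beta k\tau, \tag{3.1}$$

$$\max\{\|x\|,\|y\|\}\le3(r_0+\dots+r_{k-1}), \tag{3.2}$$

$$\|x-y\|\le6kWr_k^{2/3}\max\{\tau,\tau_k\}^q. \tag{3.3}$$

By Lemma 2.1(i), $3(r_0+\dots+r_d)<4$. Condition (3.3) expresses that a long move is requested only at a large depth.

**Lemma 3.1.** *An admissible call of $S_d$ evaluates functions only in $X\cap B(0,4)$. It terminates almost surely, and its answer is correct. Step 1 uses at most*
$$m'\big(1+24\,d\,WL^qr_d^{2/3}\big)$$
*evaluations. The remaining steps use at most $100MH$ evaluations in expectation.*

**Proof.** All evaluation points lie in the convex hull of $x$ and $B$, hence in $B(0,4)$.

*The walk.* By (3.1), both $b$ and $\Gamma_\tau(x)$ are at most $\tau/4$. Lemma 2.2(i) shows that $g_j\le-\tau/2$ at $x$ and on $\{\Gamma_\tau\le b\}$. By convexity, every $Q_l$ contains $x$ and this set. Thus a normal returned in Step 1 is correct, and $\bar x^l\in Q_l$.

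Lemma 2.1(iii) and $\mu\le\tau/8$ give $2r\le\frac12(\tau/2L)^q$. Therefore
$$\|\bar x^l-\bar x^{l-1}\|\le\|x-y\|/\bar l+2r\le(\tau/2L)^q.$$
By (2.1), $g_j(\bar x^l)\le-\tau/2+\tau/2=0$, so the walk is feasible. Since $\tau_d=0$, condition (3.3) gives $\bar l\le1+24dWL^qr_d^{2/3}$.

*Feasibility and correctness of the remaining steps.* Each $a_i$ is always a convex combination of linearizations of $c_i$ at points of $B$. Hence $D_i=c_i-a_i$ satisfies
$$D_i\ge0\ \text{ on }\mathbb R^n,\qquad D_i\le L(2r)^{1+\nu}\le\mu\ \text{ on }B. \tag{3.4}$$
If $\Phi(\xi)>b+\delta/2$, then $h(a(u))>b$ on $B$. The closed convex set $\{h\circ a\le b\}$ contains $\{\Gamma_\tau\le b\}$, so Step 3 returns a correct normal. Otherwise
$$\Gamma_\tau(\xi)\le b+\delta/2+\mu\le\tau/2,$$
and $\xi\in X$ by Lemma 2.2(i). A point returned in Step 4 is correct by the test.

*Progress of one update.* Let $\Phi^+$ be the model after an update of $a_i$. Take $u\in B$ and put $s=\|u-\xi\|$. The gradient inequality for $h$ at $a(\xi)$ and the optimality condition for $\xi$ give
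$$\Phi^+(u)\ge\Phi(\xi)+\frac{\delta s^2}{2r^2}+p_i\omega_i\big(D_i(\xi)+\langle D_i'(\xi),u-\xi\rangle\big).$$
Apply (2.1) to $D_i$ between $\xi$ and $\xi+2(u-\xi)$. Since $D_i\ge0$, we obtain
$$D_i(\xi)+\langle D_i'(\xi),u-\xi\rangle\ge\tfrac12D_i(\xi)-2Ls^{1+\nu}.$$
Considering $s\le r/\sqrt M$ and $s>r/\sqrt M$ separately, Lemma 2.1(iii) gives
$$2Ls^{1+\nu}\le\frac\delta{16}+\frac{M\delta s^2}{16r^2}.$$
As $p_i\omega_i\le1/M$, it follows that
$$\min_B\Phi^+-\min_B\Phi\ge p_i\omega_i\max\Big\{0,\ \frac{D_i(\xi)}2-\frac\delta{16}\Big\}. \tag{3.5}$$
This also holds when Step 5 makes no update.

*The number of rounds.* Put
$$G=\Gamma_\tau(\xi)-h(a(\xi)),\qquad E=\min_{u\in B}\Big\{\Gamma_\tau(u)+\frac{\delta}{2r^2}\|u-y\|^2\Big\}-\min_B\Phi.$$
Then $0\le E\le G\le\mu$, and $E$ never increases by (3.5). Moreover, (3.4) gives
$$G=\mu\ln\sum_ip_i\exp(D_i(\xi)/\mu)\le2\sum_ip_iD_i(\xi).$$

Call a round that reaches Step 4 *bad* if $\Gamma_\tau(\xi)>b+\delta$. In a bad round $G>\delta/2$. By (3.5), the conditional expected decrease of $E$ is then at least
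$$\frac1{2M}\Big(\frac G4-\frac\delta{16}\Big)\ge\frac G{16M}\ge\frac{E+\delta}{48M}.$$
So $\ln(E+\delta)$ decreases by at least $1/(48M)$ in conditional expectation. Its total decrease is at most $\ln(1+\mu/\delta)\le H$. Hence the expected number of bad rounds is at most $48MH$.

Every other round that reaches Step 4 ends the call with probability $1/M$. There are at most $M$ such rounds in expectation. A round costs at most two evaluations in conditional expectation, and Step 2 costs $M$. The total is at most $100MH$. □

Put $N_p=2+2\beta^{-1}\ln(1/\tau_*)$.

**Lemma 3.2.** *Let $k<d$. An admissible call of $S_k$ makes at most $N_p(H+5)/\theta_k$ calls of $S_{k+1}$. All of them are admissible, and its own answer is correct.*

**Proof.** We use downward induction on $k$, starting from Lemma 3.1. Thus each subcall is correct once it is shown to be admissible. The assertions below are established together, in the order in which the steps are executed.

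For every depth $\sigma$ used in the call, $\gamma=\gamma(\tau,\sigma)$ satisfies
$$(1-\gamma)\max\{\|x^{\rm in}\|,\|y\|\}\le r_k, \tag{3.6}$$
where $x^{\rm in}$ is the input point. This is trivial if $k=0$ or $\sigma=\tau$. Otherwise $1-\gamma\le\sigma\le r_k/4$, and (3.2) applies.

*Values.* We show that $\Gamma_\sigma(x)\le v$ throughout each pass. At the start of the first pass this follows from Lemma 2.2(iii) and (3.1), or from $\Gamma_1(0)\le0$ if $k=0$.

A move preserves the inequality and replaces $v$ by $(1-\theta)v+\theta(b+\delta_k/2)$. Hence
$$0\le b\le b'\le v\le2\beta(k+1)\sigma\le\tfrac14,$$
which gives (3.1) for the subcalls. A completed pass ends with
$$\Gamma_\sigma(x)\le b+\delta_k/2+\exp(-H)/4\le b+\delta_k. \tag{3.7}$$
If $\sigma^+$ is the next depth, then Lemma 2.2(ii) gives
$$\Gamma_{\sigma^+}(x)\le2\beta k\tau+\beta\tau_*+\beta\sigma^+\le2\beta(k+1)\sigma^+.$$
So the inequality holds at the start of the next pass too.

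*Positions.* At each subcall $\|z-y\|\le2r_k$. Also $4r_{k+1}\le\theta r_k$ by Lemma 2.1(i). Thus every move has the form
$$x:=(1-\theta)x+\theta\tilde z,\qquad\tilde z\in B(y,3r_k). \tag{3.8}$$
This proves (3.2) for the subcalls. It also shows that a completed pass ends with
$$\|x-y\|\le3r_k+8\exp(-H)\le4r_k. \tag{3.9}$$

For (3.3), note that $\|x-y'\|\le\theta(\|x-y\|+2r_k)$. In every pass after the first, (3.8), (3.9) and Lemma 2.1(ii) give
$$\|x-y'\|\le6\theta r_k=6r_{k+1}^{2/3}r_k^{1/3}\le6Wr_{k+1}^{2/3}\max\{\sigma,\tau_{k+1}\}^q.$$
In the first pass, (3.6) and (3.8) give the same bound with the extra term $\theta\|x^{\rm in}-y\|$. That pass runs at depth $\sigma=\max\{\tau,\tau_k\}$, so the extra term is at most $6kWr_{k+1}^{2/3}\sigma^q$. Hence (3.3) holds for all subcalls.

*Cuts.* Suppose that a subcall returns $e$, and let $\Gamma_\sigma(u)\le b$. By convexity, $\Gamma_\sigma((1-\theta)x+\theta u)\le b'$. Therefore $\theta\langle e,u-z\rangle\le-r_{k+1}$, and so $P$ always contains $\{\Gamma_\sigma\le b\}$.

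Now suppose that Step 3 returns a normal $\hat e$, and let $\Gamma_\tau(u)\le b$. Since $b\ge0$, Lemma 2.2(iii) gives $\gamma u\in P$. By (3.6),
$$\gamma\langle\hat e,u-y\rangle=\langle\hat e,\gamma u-y\rangle+(1-\gamma)\langle\hat e,y\rangle\le-r_k.$$
As $0\le\gamma\le1$, this normal is correct. A point returned in Step 5 is correct by (3.7) and (3.9).

*Counting.* If a cut replaces $z$ by $z^+$, the projection property gives
$$\|z^+-y\|^2\ge\|z-y\|^2+\|z^+-z\|^2\ge\|z-y\|^2+\theta r_k^2.$$
A pass thus has at most $4/\theta+1$ cuts and $H/\theta+1$ moves. There are at most $N_p$ passes. □

**Theorem 3.1.** *Suppose that H1–H3 hold. There is an absolute constant $C$ such that, with $\Lambda=(\ln MK)^{C\ln\ln K}$, the following statements are true.*

(i) *Algorithm A evaluates functions only in $X\cap B(x^0,4R)$. It terminates almost surely with an $\varepsilon$-solution, after at most $\Lambda(U+V)$ evaluations in expectation.*

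(ii) *If infeasible evaluations are permitted, the walks can be omitted. The expected number of evaluations is then at most $\Lambda U$.*

**Proof.** The evaluation points are feasible by Lemmas 3.1 and 3.2. We show that Algorithm A maintains
$$t_-\le F^*,\qquad\hat x\in X,\qquad F(\hat x)\le t_++\varepsilon/2.$$
These relations hold initially.

A returned point satisfies $\Gamma_{\tau_*}\le\delta_0$. By Lemma 2.2(i), it is feasible and its objective value is at most $t+\varepsilon/2$.

A returned normal shows that $\Gamma_{\tau_*}>0$ on the open unit ball. Let $x^*$ attain $F^*$. If $t\ge F^*$, convexity and H2 give $c_i((1-\tau_*)x^*,\tau_*)\le0$ for all $i$, which is a contradiction. Hence $t<F^*$.

It follows that the output is an $\varepsilon$-solution, obtained after $\lceil\log_2(2/\varepsilon)\rceil$ calls of $S_0$.

Since $\prod_k\theta_k=r_d^{2/3}$, each call of $S_0$ leads to at most $(N_p(H+5))^dr_d^{-2/3}$ calls of $S_d$. By Lemma 3.1, its expected cost is at most
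$$(N_p(H+5))^d\big(101\,MHr_d^{-2/3}+24\,d\,m'WL^q\big).$$
The definitions, together with $r_*\le\rho$, give
$$Mr_d^{-2/3}\le16^d\Big(M(L/\mu)^{2q/3}+M^{\frac{2\nu}{1+3\nu}}(32L/\delta_0)^{\frac2{1+3\nu}}\Big),$$
$$WL^q\le16\cdot64^d\big(\varepsilon^{1/3}/\rho+\rho^{-2/3}\big).$$
Here $m'\varepsilon^{1/3}/\rho=V$ and $m'\rho^{-2/3}\le U$. Finally $d=O(\ln\ln K)$, $N_p=O(d\ln K)$ and $H=O(\ln MK)$. This proves (i).

For (ii), linearize directly at $y$ in Step 2 of $S_d$. The cost of Step 1 disappears, and the rest of the proof is unchanged. □

## 4. Lower bounds

Consider randomized methods that choose each function and point from all previous answers. As is usual for randomized lower bounds, their evaluation points and output must lie in a ball $B(x^0,\bar R)$. The radius $\bar R$ is arbitrary, but it may not depend on $n$.

Let $N_{\rm all}$ be the least $N$ such that, in every dimension, some such method with at most $N$ evaluations finds an $\varepsilon$-solution of every instance satisfying H1 and H2 with probability at least $2/3$. Define $N_{\rm feas}$ in the same way, except that a successful run must also have all its evaluation points in $X$.

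Below, the output is regarded as one last query point, and $c$ denotes positive absolute constants. We begin with two standard tools; compare [5,7,17].

**Lemma 4.1.** *Let $\phi\ge0$ be convex and $G$-Lipschitz, let $\alpha>0$, and put*
$$\phi^\alpha(x)=\min_u\{\phi(u)+G\|u-x\|^2/(2\alpha)\}.$$
*Then $\phi^\alpha$ is convex, nonnegative and differentiable, and $\phi-G\alpha/2\le\phi^\alpha\le\phi$. Its gradient is $\nu$-Hölder with constant $2G\alpha^{-\nu}$. Its value and gradient at $x$ depend only on the restriction of $\phi$ to $B(x,\alpha)$.*

**Proof.** The function $\phi^\alpha$ is a Moreau envelope. The minimizer $u$ lies in $B(x,\alpha)$, and the gradient equals $G(x-u)/\alpha$. This gradient has norm at most $G$ and is $(G/\alpha)$-Lipschitz, which gives the Hölder bound. The lower bound on the value follows from $\phi(u)\ge\phi(x)-G\|u-x\|$. □

Fix a unit vector $u_0$, and let $u_1,\dots,u_{\bar T}$ be a uniformly random orthonormal system orthogonal to it. In a *simulation*, some of these vectors are *released* after each query. The decision to release and the answer may depend on the queries, on vectors already released, and on randomness independent of the system. The answer may also use the vectors just released.

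**Lemma 4.2.** *Fix $N$, $\bar T$, $\bar R$ and $\chi>0$, and let $n$ be large enough. In any simulation with at most $N+1$ queries, the following event $\mathcal G$ has probability at least $14/15$: every query $x$ satisfies $|\langle u_l,x\rangle|\le\chi$ for each $l\ge1$ such that $u_l$ was not released before that query.*

**Proof.** Given the past, an unreleased vector is uniform on the unit sphere of a subspace of dimension at least $n-\bar T$. By Chebyshev's inequality and a union bound, $\mathcal G$ fails with probability at most $(N+1)\bar T\bar R^2/(\chi^2(n-\bar T))$. □

We use the following chain. For $\alpha\ge4\rho$, put
$$T=\lfloor(32\alpha)^{-2/3}\rfloor,\qquad a=\frac1{2\sqrt T},\qquad x_l=\langle u_l,x\rangle.$$
For the values of $\alpha$ used below, H3 gives $T\ge2$, and then $16T\alpha\le a\le46T\alpha$. Let $s(x)$ be either $\frac12-\langle u_0,x\rangle$ or identically zero, and define
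$$\phi(x)=\frac\varepsilon\alpha\max\Big\{0,\ s(x),\ \frac{a-x_1}T,\ \max_{2\le l\le T}\big(x_{l-1}-x_l-s(x)-4\alpha\big)\Big\}. \tag{4.1}$$
The term with index $l$ is called *link $l$*. We smooth $\phi$ with $G=2\varepsilon/\alpha$. Three properties will be needed.

**(C1)** The function $\phi^\alpha$ satisfies H1, since $4\varepsilon\alpha^{-1-\nu}\le L$. Also $\phi^\alpha\ge\phi-\varepsilon$, and $\phi^\alpha$ vanishes where $s=0$ and all $x_l=a$.

**(C2)** If $\phi(x)\le2\varepsilon$, then $x_l>s(x)+\alpha$ for all $l$. Indeed, $s(x)\le2\alpha$, $\ a-x_1\le2T\alpha$ and $x_{l-1}-x_l\le8\alpha$. Hence $x_l\ge a-10T\alpha\ge6T\alpha$.

**(C3)** If $x_{l-1}\le s(x)+\alpha$ and $x_l\ge-\alpha$, then link $l$ is at most $(\sqrt3-2)\alpha<0$ on $B(x,\alpha)$. Deleting it therefore does not change an evaluation of $\phi^\alpha$ at $x$.

**Theorem 4.1.** *If H3 holds and $\eta K^{1/(1+\nu)}\ge64$, then $N_{\rm feas}\ge cV$. This is true even for $m=1$.*

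**Proof.** The assumption says that $\varepsilon\ge64\rho$. Take $\alpha=4\varepsilon$ and $s(x)=\frac12-\langle u_0,x\rangle$.

*The basic instance.* Let every $f_i$ equal $\phi^\alpha$, and let every $g_j$ equal $-2s$. Then $g_j(0)=-1$ and $F(0)\le1$. The value $F^*=0$ is attained at $u_0/2+a\sum_lu_l$, whose norm is less than one. So H1 and H2 hold.

*The altered instances.* For $s(x)\ge0$, define
$$\psi_l(x)=\frac{x_l}{(s(x)+\alpha)^q}.$$
Put $\zeta=16L^{-q}$ and $\bar k=\lfloor\alpha^{1-q}/\zeta\rfloor-1$. Since $\alpha^{1-q}/\zeta\ge\varepsilon/(16\rho)\ge4$, we have $\bar k\ge\varepsilon/(32\rho)$.

For $1\le l\le T$ and $1\le k\le\bar k$, the set
$$Z_{lk}=\{x:\ s(x)\ge0,\ \ x_l\le k\zeta(s(x)+\alpha)^q\}$$
is closed and convex and contains $0$. The altered instance $(l,k,j)$ replaces the single constraint $g_j$ by
$$\tilde g_j(x)=-2s(x)+\frac L4\operatorname{dist}(x,Z_{lk})^{1+\nu}.$$
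The added term is a wall that cannot be detected from inside $Z_{lk}$.

Let $p(x)$ be $x$ minus its projection onto $Z_{lk}$. The wall is convex and has the subgradient $\frac L4(1+\nu)\|p\|^{\nu-1}p$, taken to be zero when $p=0$. The map $x\mapsto p(x)$ is nonexpansive, and $p\mapsto\|p\|^{\nu-1}p$ is $\nu$-Hölder with constant at most $2$. Thus H1 holds. H2 holds because $\tilde g_j(0)=-1$ and $F\ge0$.

We claim that
$$\psi_l(x)\le(k+1)\zeta\quad\text{at every feasible point of instance }(l,k,j). \tag{4.2}$$
Such a point has $s=s(x)\ge0$ and $\|p(x)\|\le(8s/L)^q\le\frac12\zeta(s+\alpha)^q$. On $s\ge0$, the slope of $k\zeta(s+\alpha)^q$ is at most $k\zeta\alpha^{q-1}\le1$. Comparing $x$ with its projection gives
$$x_l\le k\zeta(s+\alpha)^q+2\|p(x)\|,$$
and (4.2) follows.

*The directions are explored in order.* Take a method with at most $N$ evaluations, as in the definition of $N_{\rm feas}$. Simulate the basic instance as follows. Initially only $u_1$ is released. If $u_1,\dots,u_l$ have been released, $l<T$, and the query satisfies $x_l>s(x)+\alpha$, release $u_{l+1}$. Answer with the links of all unreleased vectors deleted.

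Apply Lemma 4.2 with $\chi=\min\{\alpha,\zeta\alpha^q\}$. By (C3), on $\mathcal G$ the simulated and true runs coincide as long as the queries are feasible. Let $\mathcal E$ be the event that $\mathcal G$ holds and the true run succeeds. Then $\Pr(\mathcal E)\ge2/3-1/15=3/5$.

On $\mathcal E$, let $t_l$ be the index of the first query with $x_l>s(x)+\alpha$. It exists by (C1) and (C2). Put $t_0=0$. By the definition of $\mathcal G$, we have $t_0<t_1<\dots<t_T$, and $u_l$ is released at time $t_{l-1}$. Consequently,
$$\psi_l\le\zeta\ \text{ at all queries up to }t_{l-1},\qquad\psi_l>\alpha^{1-q}\ge(\bar k+1)\zeta\ \text{ at query }t_l. \tag{4.3}$$

*An unchecked wall causes a violation.* Say that an evaluation *inspects* the triple $(l,k,j)$ if it evaluates $g_j$, occurs no later than $t_l$, and is made at a point with
$$k\zeta<\psi_l\le(k+1)\zeta.$$
By (4.3), such an evaluation occurs in $(t_{l-1},t_l]$. Hence each evaluation inspects at most one triple.

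Suppose that $\mathcal E$ holds and $(l,k,j)$ is not inspected. Let $t'\le t_l$ be the first query with $\psi_l>(k+1)\zeta$. Every earlier evaluation of $g_j$ is made in $Z_{lk}$, where $g_j$ and $\tilde g_j$ give the same answers. With the same random choices, the method therefore makes the same first $t'$ queries on the altered instance. By (4.2), query $t'$ is infeasible for that instance, so the run fails.

Choose the triple uniformly at random. The method fails on each altered instance with probability at most $1/3$, so
$$\frac35\Big(1-\frac N{m'T\bar k}\Big)\le\frac13.$$
Thus $N\ge\frac49m'T\bar k\ge c\,m'\varepsilon^{-2/3}\cdot\varepsilon/\rho=cV$. □

The next bound follows the known constructions of [5,7,11]. We include the proof because our class also prescribes the initial gap and the Slater margin.

**Theorem 4.2.** *If H3 holds, then $N_{\rm all}\ge cU$.*

**Proof.** We first take $g_j\equiv-1$ and prove both terms with $m$ in place of $M$. Lemma 4.2 is applied with $\chi=\alpha$.

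*The first term.* Use (4.1) with $s\equiv0$ and $\alpha=4\rho$. Assign the links $2,\dots,T$ independently and uniformly to indices in $I$. Obtain $f_i$ by deleting the links not assigned to $i$ and then smoothing. We have $F\ge\phi-\varepsilon$, $F^*=0$ and $F(0)\le46\varepsilon\le1$.

In stage $l$ of the simulation, $u_1,\dots,u_l$ have been released. The stage ends, and $u_{l+1}$ is released, when the function holding link $l+1$ is evaluated. Answers omit the links of unreleased vectors. By (C3), they are the true answers on $\mathcal G$. By (C2), success on $\mathcal G$ requires the completion of all $T-1$ stages.

Given the past, a stage ends within $m/8$ evaluations with probability at most $1/8$. If $N\le m(T-1)/16$, completion requires at least half of the stages to end this quickly. By Markov's inequality, this has probability at most $1/4$. The success probability is then at most $1/4+1/15<2/3$. Hence $N_{\rm all}\ge cm\rho^{-2/3}$.

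*The second term.* Now put
$$T=\Big\lfloor\big(K/(320\,m^{(1+\nu)/2})\big)^{2/(1+3\nu)}\Big\rfloor.$$
If $T=0$, the second term is $O(m)$ and is covered by the first. Otherwise take random orthonormal vectors $u_{il}$, for $i\in I$ and $1\le l\le T$, and set
$$a=\frac1{2\sqrt{mT}},\qquad\alpha=\frac a{10T},\qquad G=\frac{4\varepsilon}a,$$
$$\phi_i(x)=G\max\Big\{0,\ \max_{1\le l\le T}\big(a-\langle u_{il},x\rangle-5l\alpha\big)\Big\},\qquad f_i=\phi_i^\alpha.$$
The Hölder constant is at most $320\,\varepsilon\,m^{(1+\nu)/2}T^{(1+3\nu)/2}\le L$. Also $F^*=0$ and $F(0)\le4\varepsilon$.

Release $u_{il}$ at the $l$th evaluation of $f_i$, and answer with the later pieces deleted. On $\mathcal G$, piece $l$ exceeds all later pieces throughout $B(x,\alpha)$, so the answer is the true one. If $N<mT$, some $u_{iT}$ is never released. On $\mathcal G$ the output then satisfies
$$f_i\ge G(a/2-\alpha)-G\alpha/2\ge1.4\,\varepsilon.$$
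Hence $N_{\rm all}\ge mT\ge c\,m^{2\nu/(1+3\nu)}K^{2/(1+3\nu)}$.

*Replacing $m$ by $m'$.* Build either family with $m'$ functions $\hat f_j$ and accuracy $2\varepsilon$. These functions are nonnegative and at most one at $0$. They do not depend on $\langle u_0,x\rangle$, and they have a common zero of norm $1/2$ orthogonal to $u_0$.

With $s(x)=\frac12-\langle u_0,x\rangle$, take $f_i=2s$ and $g_j=\hat f_j-4s$. Then H1 and H2 hold, $F^*=0$, and every $\varepsilon$-solution satisfies $\max_j\hat f_j\le2\varepsilon$. So both bounds also hold with $m'$ in place of $m$. Since $\max\{m,m'\}\ge M/2$, the proof is complete. □

**Theorem 4.3.** *For the class defined by H1 and H2, with parameters satisfying H3, there are absolute constants $c,C>0$ such that*
$$cU\le N_{\rm all}\le\Lambda U,\qquad c(U+V)\le N_{\rm feas}\le\Lambda(U+V),$$
*where $U$ and $V$ are given by (1.1) and $\Lambda=(\ln MK)^{C\ln\ln K}$.*

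**Proof.** For the upper bounds, stop the methods of Theorem 3.1 after three times their expected cost bounds, apply Markov's inequality, and enlarge $C$.

Theorem 4.2 gives $N_{\rm feas}\ge N_{\rm all}\ge cU$. If $\varepsilon\ge64\rho$, Theorem 4.1 gives $N_{\rm feas}\ge cV$. Otherwise $V\le4m'\rho^{-2/3}\le4U$. □

**Remark 4.1.** Put $S=LR^{1+\nu}/\Delta$, so that $K=S/\eta$. The two extreme cases of Theorem 4.3 are as follows.

| Class | Unrestricted cost $U$ | Added cost $V$ |
|---|---|---|
| Lipschitz gradients ($\nu=1$) | $M(S/\eta)^{1/3}+(MS/\eta)^{1/2}$ | $m'S^{1/2}\eta^{-1/6}$ |
| Nonsmooth ($\nu=0$) | $M(S/\eta)^{2/3}+(S/\eta)^2$ | $m'S\eta^{-2/3}$ |

If $S\eta^\nu\le1$, then $V\le U$, and feasibility costs at most a factor $O(\Lambda)$.

Suppose instead that constraints are numerous, in the sense that $m'\ge m$ and $M\ge K^{4/(3(1+\nu)^2)}$. Then the first term of $U$ dominates. Up to a factor $O(\Lambda)$ in either direction, the ratio $N_{\rm feas}/N_{\rm all}$ equals
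$$1+(S\eta^\nu)^{1/(3+3\nu)}.$$
For $\nu=1$ the threshold is therefore $S=\sqrt K$. For example, when $S=K^{3/4}$, about $K^{1/3}$ evaluations per function suffice for an unrestricted method, while a feasible method needs about $K^{5/12}$.

## 5. Concluding remarks

For convex minimax problems satisfying H1–H3, we have determined, up to a subpolynomial factor, how much work can be saved by examining few functions at a time when every evaluation must be feasible. For smooth problems at sufficiently high accuracy, essentially all of the saving survives. When constraints are numerous and the Slater margin is small relative to their curvature, a polynomial part of it is lost, whatever rule is used to select them.

The results concern evaluations, not arithmetic: the auxiliary convex problems in Algorithm A are assumed to be solved exactly. The lower bounds need high dimension. They do not say that feasible *iterates* are expensive when infeasible trial points are allowed, as they are in [8]. It remains open whether $\Lambda$ can be replaced by a fixed power of a logarithm, and what the corresponding price is for nonconvex constraints.
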